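\documentclass[letterpaper,10pt,conference,onecolumn]{ieeeconf}
\let\proof\relax
\let\endproof\relax
\usepackage{amsmath,amssymb,amsthm,cite,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\calH}{\mathcal H}
\newcommand{\calM}{\mathcal M}
\newcommand{\calW}{\mathcal W}
\newcommand{\ev}{\mathbb E}
\newcommand{\eps}{\varepsilon}
\newcommand{\pen}{\operatorname{pen}}
\newcommand{\pool}{\psi_{\mathrm{pool}}}

\begin{document}

\title{Optimal Adaptive Rates for Multitask Learning with Unranked Sources}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Multitask learning uses data from many sources to learn a classifier for one target. Hanneke and Kpotufe determined the minimax rate when the sources share an optimal classifier and are ranked by relevance. They also showed that this rate can be unattainable without the ranking. The best rate available without it has remained open. We determine this rate, up to logarithmic factors, for any number of equally sized sources and every noise exponent. It is attained by one learner with no tuning parameter, which compares classifiers over a union of mixtures of local ambiguity sets. The rate can be polynomially faster than that of pooling and has infinitely many phases. The matching lower bound shows that adaptation has a polynomial cost even when there are fewer sources than samples per source. It also extends the no-free-lunch theorem, at full strength, to every sample size.
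\end{abstract}

\section{Introduction}
In multitask learning, a learner receives $n$ samples from each of $N$ sources and must predict under a target distribution. Two difficulties arise. First, each local dataset is noisy. Second, only some of the sources are informative about the target, and the learner is rarely told which. Classical guarantees select or weight the sources using bounds on their discrepancy from the target~\cite{crammer,bendavid}.

Hanneke and Kpotufe~\cite{hk} studied the favorable case in which all tasks share an optimal classifier from a class of VC dimension $d$ and satisfy a noise condition with exponent $\beta$. Suppose that $t$ of the sources are as informative as the target. A learner that knows which ones attains the \emph{oracle rate} $(d/(nt))^{1/(2-\beta)}$, up to logarithms. Pooling all data attains this rate when $\beta=1$. When $\beta<1$ and $n<2/\beta-1$, however, there are instances with large $N$ and $t$ on which no learner gains anything from the sources without further information.

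Hanneke and Xu~\cite{hx} showed that the oracle rate stays out of reach for arbitrarily large $n$, provided that $N$ is very large in terms of $n$. They raised the question of \emph{optimal adaptivity}: which rate is the best possible without a ranking, and which learner attains it? To our knowledge, this question has not been answered.

Our learner can be written in a form resembling a construction of Liu, Li, You, and Cherukuri~\cite{liu} for distributionally robust federated learning. They give each client its own ambiguity set and take the union of the mixtures of these sets over unknown weights. The worst case over this union separates across clients, extending a fixed-weight decomposition in~\cite{ibrahim}. Like them, we range over mixture weights, here to test one classifier against another. A classifier is penalized when, for some admissible weights, it loses to a competitor under every measure in the corresponding mixture of local sets. Our local sets are reweighting bands rather than Wasserstein balls, and we admit weights that depend on how often the two classifiers disagree on each source. These weights substitute for the missing ranking.

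The paper makes three contributions.
\begin{enumerate}
\item We give a learner that uses no information about the noise or the relevance of the sources. We bound the $t$-th largest of its source excess risks by an explicit function $\psi(t)$, for all $t$ at once (Theorem~\ref{thm:upper}).
\item We show that the resulting target rate is optimal up to logarithms, even among learners that know everything about the model except the ranking (Theorem~\ref{thm:lower}).
\item We remove the restriction $n<2/\beta-1$ from the no-free-lunch theorem of~\cite{hk} without weakening its conclusion (Corollary~\ref{cor:nfl}).
\end{enumerate}
Some tools are classical. Conditioning on disagreements is McNemar's device~\cite{mcnemar}, and minimizing a maximum of pairwise test statistics follows~\cite{rho}. Hiding $t$ signals among $t^2$ observations is familiar from sparse detection~\cite{ingster,donoho}. The main new ingredient is a recursion between the moments of the disagreement probabilities, which drives both bounds.

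\section{Problem Statement}
Let $\calH$ be a class of $\{\pm1\}$-valued classifiers with VC dimension $d\ge1$, subject to the usual measurability conventions. Let $P_0$ be the target distribution and $P_1,\ldots,P_N$ the source distributions of a pair $(X,Y)$. Dataset $i$ consists of $n_i$ independent draws $(X_{il},Y_{il})$ from $P_i$, where $n_0\ge0$ and $n_1=\cdots=n_N=n\ge1$. The datasets are independent. We write $[N]:=\{1,\ldots,N\}$ and use the convention $0^0=1$.

\subsection{Within-source noise}
We adopt the model of~\cite{hk}, with constants $B\ge2$ and $\beta\in[0,1)$.
\begin{assumption}\label{ass:noise}
One classifier $h^\star\in\calH$ minimizes $P_i(h(X)\ne Y)$ over $\calH$ for every $i\in\{0,\ldots,N\}$. The excess risk $\eps_i(h):=P_i(h(X)\ne Y)-P_i(h^\star(X)\ne Y)$ and the disagreement probability $q_i(h):=P_i(h(X)\ne h^\star(X))$ satisfy
\begin{align}\label{eq:bernstein}
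q_i(h)\le B\,\eps_i(h)^\beta\qquad\text{for all }h\in\calH.
\end{align}
\end{assumption}
Throughout, $c$, $C$, and the constants hidden in $\lesssim$ are positive and depend only on $\beta$ and $B$.

\subsection{Cross-source relevance}
Relevance is measured by transfer exponents~\cite{hk19}. Smaller exponents mean more informative sources.
\begin{definition}[Unranked Class]
Let $\rho=(\rho_1,\ldots,\rho_N)$ with $1\le\rho_1\le\cdots\le\rho_N\le\infty$. The class $\calM(\rho)$ consists of all $(P_0,\ldots,P_N)$ that satisfy Assumption~\ref{ass:noise} and, for some permutation $\pi$ of $[N]$,
\begin{align}\label{eq:transfer}
\eps_0(h)\le B\,\eps_{\pi(t)}(h)^{1/\rho_t}\qquad\text{for all }h\in\calH,\ t\in[N].
\end{align}
\end{definition}

\subsection{Problem formulation}
The permutation $\pi$ is unknown. Optimal adaptivity then consists of two questions.
\begin{enumerate}
\item \textbf{Optimal rate:} What is the minimax value of $\eps_0$ over $\calM(\rho)$?
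\item \textbf{Adaptation:} Does one learner attain it for all $\rho$ and $\beta$?
\end{enumerate}
The answer involves the following function.
\begin{definition}[Masking Function]
For $\beta\in(0,1)$, put $\eta:=(1-\beta)/\beta$. Let $\theta$ be the pointwise supremum of all convex nonincreasing functions $u:[1,\infty)\to[0,1]$ such that
\begin{align}\label{eq:halving}
2u(j+\eta)\le u(j)
\end{align}
for every integer $j\ge1$.
\end{definition}
The function $\theta$ is itself convex and nonincreasing, and it satisfies~\eqref{eq:halving}. Define
\[
t_*:=dn^\eta,\qquad W:=n^{-\eta}\Big(\frac{Nn}{d}\Big)^{\frac{1-\beta}{2-\beta}},\qquad
\pool(t):=\frac Nt\Big(\frac d{Nn}\Big)^{\frac1{2-\beta}},
\]
with $t_*:=\infty$ when $\beta=0$. For real $t\in[1,N]$, let
\begin{align}\label{eq:psi}
\psi(t):=\begin{cases}
\min\Big\{1,\big(\frac d{nt}\big)^{\frac1{2-\beta}}\Big\}, & t\le d,\\[1ex]
\min\Big\{\pool(t),\big(\frac{d^\beta}{nt^\beta}\big)^{\frac1{2-\beta}}\Big\}, & d<t\le t_*,\\[1ex]
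\frac1n\min\Big\{1,\ \min\limits_{j\in[n]}\big(\frac{t_*}{t}W^{\theta(j)}\big)^{1/j}\Big\}, & t>t_*.
\end{cases}
\end{align}
For $\beta>0$, direct computation gives
\begin{align}\label{eq:identities}
n\pool(t)=\frac{t_*}tW,\qquad N=dn^{2\eta}W^{2+1/\eta}.
\end{align}
Thus the term $j=1$ in~\eqref{eq:psi} is $\pool$, and it attains the minimum when $W\le1$. We will show that the optimal adaptive rate is
\begin{align}\label{eq:rate}
R(\rho):=\min\Big\{\Big(\frac d{n_0}\Big)^{\frac1{2-\beta}},\ \min_{t\in[N]}\psi(t)^{1/\rho_t}\Big\}.
\end{align}
The rate with a known ranking~\cite{hk} has the same form, with the first line of~\eqref{eq:psi} used for every $t$. The next lemma is proved in the Appendix.

\begin{lemma}[Properties of the Rate]\label{lm:theta}
The following hold, with $\beta>0$ in (a)--(c).
\begin{enumerate}
\item[(a)] $\theta(1)=1$, and the right derivative of $\theta$ lies in $[-1/(2\eta),0]$.
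\item[(b)] For integers $j\ge1$, we have $\theta(j+\lceil\eta\rceil)\le\theta(j)/2$ and $\theta(j)\ge(1-\beta)^{j-1}$. The latter is an equality if $\beta\ge1/2$.
\item[(c)] If a convex nonincreasing $u:[1,\infty)\to[0,1]$ satisfies~\eqref{eq:halving} at the integers $1,\ldots,j$, then $u(j)\le\theta(j)$.
\item[(d)] $\psi(t)$ is nonincreasing, $t\psi(t)$ is nondecreasing, and $1/(Nn)\le\psi(t)\le1$.
\end{enumerate}
\end{lemma}
By (c), each $\theta(j)$ is the value of a finite linear program.

\section{Separable Reformulation and Algorithm}
Fix $h,g\in\calH$ and let $\sigma(x,y):=\mathbf 1\{h(x)\ne y\}-\mathbf 1\{g(x)\ne y\}$. Dataset $i$ enters the comparison only through
\[
z_i:=\sum_l\sigma(X_{il},Y_{il}),\qquad m_i:=\sum_l|\sigma(X_{il},Y_{il})|.
\]
Here $m_i$ counts the observations on which $h$ and $g$ disagree. For a radius $s\in[0,1]$ and weights $\alpha\in[0,1]^{N+1}$, define the local ambiguity sets and their unnormalized mixture by
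\[
\calW_i(s):=\Big\{\sum_lw_l\delta_{(X_{il},Y_{il})}:|w_l-1|\le s\Big\},\qquad
\calW(\alpha,s):=\Big\{\sum_{i=0}^N\alpha_iQ_i:Q_i\in\calW_i(s)\Big\}.
\]
We admit two families of weights.
\begin{itemize}
\item \emph{Subset weights:} $\alpha=\mathbf 1_S$ for $S\subseteq\{0,\ldots,N\}$, with penalty $\pen(\alpha):=|S|\log(N+1)$.
\item \emph{Ramp weights:} for $r\in\{0,\ldots,n-1\}$, take $\alpha_0=0$ and $\alpha_i=(m_i-r)_+/m_i$ for $i\in[N]$, with penalty zero.
\end{itemize}
Here and below, $0/0:=0$. The offset $r=0$ pools the sources, while larger offsets discount sources with few disagreements. The evidence against $h$, and the learner, are
\begin{align}\label{eq:learner}
T(h,g):=\sup_{s\in[0,1]}\max_\alpha\Big\{s\inf_{Q\in\calW(\alpha,s)}\int\sigma\,\mathrm dQ-\pen(\alpha)\Big\},\qquad
\widehat h\in\operatorname*{arg\,min}_{h\in\calH}\max_{g\in\calH}T(h,g).
\end{align}
The extrema over $\calH$ are attained because $T$ depends only on predictions on the sample. The learner uses none of $\beta$, $B$, $\rho$, or $d$.

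\begin{lemma}[Separability]\label{lm:sep}
Let $Z_\alpha:=\sum_i\alpha_iz_i$ and $M_\alpha:=\sum_i\alpha_im_i$. Then
\begin{align}\label{eq:sep}
T(h,g)=\sup_{s\in[0,1]}\max_\alpha\Big\{\sum_i\alpha_i(sz_i-s^2m_i)-\pen(\alpha)\Big\}
=\max_\alpha\Big\{\frac{(Z_\alpha)_+^2}{4M_\alpha}-\pen(\alpha)\Big\}.
\end{align}
Changing the prediction of $h$ or of $g$ on one observation changes $T(h,g)$ by at most $3$.
\end{lemma}
\begin{proof}
As in~\cite{liu}, the measures $Q_i$ can be optimized one at a time. The infimum over $\calW_i(s)$ is $z_i-sm_i$, which gives the first equality. Since $|Z_\alpha|\le M_\alpha$, the maximizer $s=(Z_\alpha)_+/(2M_\alpha)$ is feasible, which gives the second.

A changed prediction alters one pair $(z_i,m_i)$ by one in each coordinate. For subset weights, the objective changes by at most $2$. For ramp weights, $\alpha_im_i=(m_i-r)_+$ changes by at most $1$. Let $m$ be the smaller of the two counts. If $m\ge\max\{r,1\}$, then $\alpha_i$ changes by $r/(m(m+1))$, so $\alpha_iz_i$ changes by at most $1+r/(m+1)\le2$. Otherwise it changes by at most $1$.
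\end{proof}
In particular, for fixed $s$, the maximum over all subsets equals $\sum_i(sz_i-s^2m_i-\log(N+1))_+$. No search over subsets is needed.

\section{Out-of-Sample Performance Guarantees}
We first establish inequalities that hold for all admissible mixtures at once. We then convert them into bounds on the excess risks.

Fix $\delta\in(0,1)$. Set $\ell:=\log(e(n_0+Nn)/\delta)$ and $D:=\lceil C_0d\ell\rceil$, where $C_0$ is a large absolute constant. For a classifier $h$, all statistics in this section refer to the pair $(h,h^\star)$. Write
\[
k_i:=n_i\eps_i(h),\qquad\lambda_i:=n_iq_i(h),\qquad\bar\lambda_i:=\min\{1,\lambda_i\},\qquad\gamma_i:=k_i/\lambda_i\in[0,1].
\]
The count $m_i$ is binomial with mean $\lambda_i$. Given the positions of the disagreements, the nonzero values of $\sigma$ are independent signs, with mean $\gamma_i$ in dataset $i$. Hence $Z_\alpha$ has conditional mean $G_\alpha:=\sum_i\alpha_i\gamma_im_i\ge0$. We use the subscripts $S$ and $r$ for subset and ramp weights. For real $y\ge1$, define
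\[
\Phi(y):=\sum_{i\in[N]}\lambda_i\bar\lambda_i^{\,y-1},\qquad A(y):=\sum_{i\in[N]}k_i\bar\lambda_i^{\,y-1}.
\]

\subsection{Coverage of the admissible mixtures}
The following elementary bounds are proved in the Appendix.
\begin{lemma}[Truncated Binomial Counts]\label{lm:binomial}
Let $m$ be binomial with $n$ trials and mean $\lambda$. Let $\bar\lambda:=\min\{1,\lambda\}$, $\gamma\in[0,1]$, $r\in\{0,\ldots,n-1\}$, and $V:=(m-r)_+$.
\begin{enumerate}
\item[(a)] $\log\ev e^V\le16\lambda\bar\lambda^r$. If $\lambda\le r/4$, then also $\log\ev e^V\le e^{-r/2}$.
\item[(b)] $-\log\ev e^{-\gamma V}\ge\gamma\lambda\bar\lambda^r/(22(r+1)^{r+2})$. If $\lambda\ge4r$, then also $-\log\ev e^{-\gamma V}\ge\gamma\lambda/4$.
\end{enumerate}
\end{lemma}

\begin{proposition}[Simultaneous Coverage]\label{prop:coverage}
Let Assumption~\ref{ass:noise} hold. With probability at least $1-\delta$, there is $h\in\calH$ with $\sum_{i=0}^Nn_iP_i(\widehat h\ne h)\le1/N$ and the following properties. For every admissible $\alpha$,
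\begin{align}\label{eq:master}
G_\alpha^2\le64\,(D+\pen(\alpha))\,M_\alpha.
\end{align}
For every subset $S$, with $D_S:=D+|S|\log(N+1)$,
\begin{align}\label{eq:countS}
G_S\ge\tfrac14\sum_{i\in S}k_i-D_S,\qquad M_S\le16\sum_{i\in S}\lambda_i+D_S.
\end{align}
For every offset $r$, with sums running over $i\in[N]$,
\begin{align}
G_r&\ge\tfrac14\sum_{\lambda_i\ge4r}k_i-D,&\sum_{\lambda_i\le r/4}(m_i-r)_+&\le Ne^{-r/2}+D,\label{eq:countlarge}\\
G_r&\ge\frac{A(r+1)}{22(r+1)^{r+2}}-D,&M_r&\le16\Phi(r+1)+D.\label{eq:countsmall}
\end{align}
\end{proposition}
\begin{proof}
\emph{Step 1: A fixed net.} Under any probability measure, $\calH$ has a cover of disagreement radius $\zeta\le1$ with at most $e(d+1)(2e/\zeta)^d$ elements~\cite{haussler}. Hence there is a deterministic subset of $\calH$ of size $e^{O(d\ell)}$ in which every $g\in\calH$ has a representative $g'$ with $\sum_in_iP_i(g\ne g')\le1/N$.

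We claim that, with probability at least $1-\delta/2$, every $g$ differs from $g'$ on fewer than $D$ observations. Draw an independent copy of all datasets. By Markov's inequality, a given pair $g,g'$ differs on at most one observation of the copy with probability at least $1/2$. Now swap each observation with its copy independently with probability $1/2$, which preserves the joint law. For a fixed disagreement pattern, the chance of at least $D$ disagreements in the sample and at most one in the copy is at most $D2^{1-D}$. By Sauer's lemma there are at most $(2(n_0+Nn)+1)^{2d}$ patterns. The failure probability is at most twice the product of these two bounds, which proves the claim.

\emph{Step 2: Concentration on the net.} Fix $h$ in the net. Condition on the positions of the disagreements, which fixes all admissible weights. Since $\sum_i\alpha_i^2m_i\le M_\alpha$, Hoeffding's inequality gives
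\begin{align}\label{eq:hoeffding}
|Z_\alpha-G_\alpha|\le2\sqrt{(D+\pen(\alpha))M_\alpha}
\end{align}
except with probability $2e^{-2(D+\pen(\alpha))}$.

For independent variables $V_i$, the bound $\sum_iV_i\le\sum_i\log\ev e^{V_i}+y$ fails with probability at most $e^{-y}$. Apply this to the truncated counts and to their multiples by $-\gamma_i$, and use Lemma~\ref{lm:binomial}. Each inequality in~\eqref{eq:countS} then fails with probability at most $e^{-D_S}$. Each inequality in~\eqref{eq:countlarge}--\eqref{eq:countsmall} fails with probability at most $e^{-D}$. Since $\sum_S(N+1)^{-|S|}\le e$, all these inequalities and~\eqref{eq:hoeffding} hold on the whole net with probability at least $1-\delta/2$.

\emph{Step 3: The learner.} Exchanging the two classifiers negates $Z_\alpha$ and preserves $M_\alpha$ and the weights. Since $G_\alpha\ge0$, \eqref{eq:sep} and~\eqref{eq:hoeffding} give $T(h^\star,h)\le D$ on the net. Step 1 and Lemma~\ref{lm:sep} yield $\max_gT(h^\star,g)\le4D$, and therefore $T(\widehat h,h^\star)\le4D$. The representative $h$ of $\widehat h$ thus satisfies $T(h,h^\star)\le7D$. This means that $Z_\alpha\le2\sqrt{(7D+\pen(\alpha))M_\alpha}$ for all $\alpha$. Combining this with~\eqref{eq:hoeffding} proves~\eqref{eq:master}.
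\end{proof}

\subsection{Performance under the target distribution}
\begin{theorem}[Adaptive Upper Bound]\label{thm:upper}
Let Assumption~\ref{ass:noise} hold. With probability at least $1-\delta$, for every $t\in[N]$, the $t$-th largest of $\eps_1(\widehat h),\ldots,\eps_N(\widehat h)$ is at most $C\ell^6\psi(t)$. On the same event,
\[
\eps_0(\widehat h)\le C\ell^6R(\rho)
\]
for every $\rho$ such that $(P_0,\ldots,P_N)\in\calM(\rho)$.
\end{theorem}
\begin{proof}
Take $h$ from Proposition~\ref{prop:coverage} and fix $t$. Let $I\subseteq[N]$ index the $t$ largest $k_i$, and let $k:=\min_{i\in I}k_i$. We show that $k/n\lesssim\ell^6\psi(t)$.

\emph{Step 1: Subsets and pooling.} By~\eqref{eq:master} and~\eqref{eq:countS},
\begin{align}\label{eq:subset}
\sum_{i\in S}k_i\lesssim D_S+\Big(D_S\sum_{i\in S}\lambda_i\Big)^{1/2}.
\end{align}
Let $n_S:=\sum_{i\in S}n_i$ and $\eps_S:=\sum_{i\in S}k_i/n_S\le1$. Condition~\eqref{eq:bernstein} and Jensen's inequality give $\sum_{i\in S}\lambda_i\le Bn_S\eps_S^\beta$. Hence $\eps_S\lesssim(D_S/n_S)^{1/(2-\beta)}$. The choices $S=\{0\}$ and $S=I$ give
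\begin{align}\label{eq:first}
\eps_0(h)\lesssim\Big(\frac{d\ell}{n_0}\Big)^{\frac1{2-\beta}},\qquad
\frac kn\lesssim\Big(\frac{\ell(d+t)}{nt}\Big)^{\frac1{2-\beta}}.
\end{align}
The ramp $r=0$ and~\eqref{eq:countsmall} give~\eqref{eq:subset} for $S=[N]$ with $D$ in place of $D_S$. Therefore $\eps_{[N]}\lesssim(D/(Nn))^{1/(2-\beta)}$, and
\begin{align}\label{eq:poolbound}
k/n\le(N/t)\,\eps_{[N]}\lesssim\ell\,\pool(t).
\end{align}
These bounds settle the cases $t\le d$ and $\beta=0$.

From now on, let $t>d$ and $\beta>0$. The bound on $\eps_{[N]}$ and condition~\eqref{eq:bernstein} also give
\begin{align}\label{eq:start}
\Phi(1)\le BNn\,\eps_{[N]}^\beta\lesssim Dn^{2\eta}W^2,\qquad
\gamma_i\ge B^{-1/\beta}(\lambda_i/n)^\eta\quad(i\in[N]).
\end{align}

\emph{Step 2: Large offsets.} We claim that
\begin{align}\label{eq:large}
k\lesssim\ell\max\{1,t_*/t\}^{\beta/(2-\beta)}.
\end{align}
We may assume that $k\ge C_1\ell$ for a large constant $C_1$. Put $\Lambda:=c_1k^2/\ell$ and $S:=\{i\in I:\lambda_i\le\Lambda\}$. If $|S|\ge t/2$, then $D_S\lesssim|S|\ell$, and~\eqref{eq:subset} gives $k\lesssim\ell+\sqrt{c_1}\,k$. This is false if $c_1$ is chosen small and then $C_1$ large. So at least $t/2$ sources in $I$ have $\lambda_i>\Lambda$, and in particular $\Lambda<n$.

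Take $r:=\lfloor\Lambda/4\rfloor$, which is at least $2\ell$ when $C_1$ is large. The first inequality in~\eqref{eq:countlarge} gives $G_r\ge tk/8-D\ge tk/16$. By the second, the sources with $\lambda_i\le r/4$ contribute at most $2D$ to $M_r$. All other sources have $\gamma_i\ge c(r/n)^\eta$ by~\eqref{eq:start}. Thus
\[
M_r\le2D+C(n/r)^\eta G_r.
\]
Substituting into~\eqref{eq:master} yields $G_r\lesssim D(n/r)^\eta$, so $tk\lesssim d\ell\,(n\ell/k^2)^\eta$. Equivalently, $k^{1+2\eta}\lesssim\ell^{1+\eta}t_*/t$. Since $1+2\eta=(2-\beta)/\beta$, this proves~\eqref{eq:large}.

We have $n^{-1}(t_*/t)^{\beta/(2-\beta)}=(d^\beta/(nt^\beta))^{1/(2-\beta)}$. Hence~\eqref{eq:poolbound} and~\eqref{eq:large} settle the case $d<t\le t_*$.

\emph{Step 3: Small offsets.} Let $t>t_*$. If $W\le1$, then~\eqref{eq:poolbound} suffices, so assume $W>1$. By~\eqref{eq:large}, $k\lesssim\ell$. Every term with $j>\ell$ in the last line of~\eqref{eq:psi} is at least $N^{-1/\ell}\ge1/e$. It therefore suffices to prove
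\begin{align}\label{eq:goal}
\min\{1,k\}\lesssim\ell^5\Big(\frac{t_*}tW^{\theta(j)}\Big)^{1/j}\qquad\text{for all integers }1\le j\le\min\{n,\ell\}.
\end{align}
Fix such a $j$. For $p\in[j]$, apply~\eqref{eq:master} and~\eqref{eq:countsmall} with $r=p-1$. Since $p^{2p+2}\le j^{4j}$, we obtain
\begin{align}\label{eq:signal}
A(p)^2\lesssim j^{4j}D\max\{\Phi(p),D\}.
\end{align}
On the other hand, \eqref{eq:start} gives $k_i\ge cn^{-\eta}\lambda_i\bar\lambda_i^\eta$, so $A(p)\ge cn^{-\eta}\Phi(p+\eta)$. Let $\Omega:=C_2j^{4j}Dn^{2\eta}$ with $C_2$ large. Then
\begin{align}\label{eq:recursion}
\Phi(p+\eta)^2\le\Omega\max\{\Phi(p),\Omega\}\quad(p\in[j]),\qquad\Phi(1)\le\Omega W^2.
\end{align}
The function $\Phi$ is a sum of nonincreasing exponentials, so it is nonincreasing and log-convex. Hence
\[
u(y):=\frac{\log\max\{1,\Phi(y)/\Omega\}}{2\log W}
\]
is convex and nonincreasing. By~\eqref{eq:recursion}, it takes values in $[0,1]$ and satisfies~\eqref{eq:halving} at $1,\ldots,j$. Lemma~\ref{lm:theta}(c) gives $\Phi(j)\le\Omega W^{2\theta(j)}$.

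Since $\lambda_i\ge k_i\ge k$ on $I$, inequality~\eqref{eq:signal} now yields
\[
t\min\{1,k\}^j\le A(j)\lesssim j^{4j}Dn^\eta W^{\theta(j)}\lesssim j^{4j}\ell\,t_*W^{\theta(j)}.
\]
Taking $j$-th roots proves~\eqref{eq:goal}.

\emph{Step 4: Transfer to the target.} The source excess risks of $\widehat h$ and $h$ differ by at most $1/(Nn)\le\psi(t)$. This proves the first assertion. Consequently, one of the $t$ sources $\pi(1),\ldots,\pi(t)$ has excess risk at most $\min\{1,C\ell^6\psi(t)\}$. Its exponent is at most $\rho_t$, so~\eqref{eq:transfer} gives $\eps_0(\widehat h)\lesssim\ell^6\psi(t)^{1/\rho_t}$. Finally, if $n_0\ge1$, then $\eps_0(\widehat h)\le\eps_0(h)+1/n_0$, and~\eqref{eq:first} supplies the remaining term of~\eqref{eq:rate}.
\end{proof}

\section{Optimality Analysis}
In this section $d\ge2$. A learner may be randomized, may output any classifier, and may know $\beta$, $B$, and $\rho$.

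\subsection{Hiding the informative sources}
Let $x_0,\ldots,x_{d-1}$ be shattered by $\calH$. A \emph{type} is a pair $(q,\gamma)\in[0,1/2]\times[0,1]$ with $q\le(q\gamma)^\beta$, and its \emph{gap} is $q\gamma$. Together with $\omega\in\{\pm1\}^{d-1}$, a type defines the following distribution. With probability $1-q$, we have $(X,Y)=(x_0,1)$. Otherwise $X=x_a$ for a uniform $a\in[d-1]$, and $\ev[Y\mid X=x_a]=\gamma\omega_a$. A mixture of two such distributions is again of this form, with $q$ and the gap averaged. For $v\in(0,1]$, let
\[
\tau(v):=(v^\beta/2,\ v^{1-\beta}),
\]
which is a type with gap $v/2$.

Choose $h^\star\in\calH$ with $h^\star(x_0)=1$ and $h^\star(x_a)=\omega_a$. It is Bayes optimal for every type. Suppose that $h$ differs from $h^\star$ on a fraction $f$ of $x_1,\ldots,x_{d-1}$. If $h(x_0)=1$, its disagreement probability is $fq$ and its excess risk is $fq\gamma$. Otherwise its excess risk is at least $1/2$. Since $B\ge2$, Assumption~\ref{ass:noise} holds in both cases. Likewise, since $\rho_t\ge1$,
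\begin{align}\label{eq:gapcondition}
\text{\eqref{eq:transfer} holds if}\quad\text{target gap}\le(\text{gap of source }\pi(t))^{1/\rho_t}\quad\text{for all }t.
\end{align}

Let $\nu$ be a finitely supported measure on types, with total mass $|\nu|$. Let $Q_\nu^\omega$ be the law of $n$ observations from one type drawn from $\nu/|\nu|$. Let $Q_\nu^0$ be the same law with fair random labels outside $x_0$. Define
\[
\mathcal I(\nu):=|\nu|\,\mathrm{KL}(Q_\nu^\omega\,\|\,Q_\nu^0).
\]
This quantity does not depend on $\omega$. It is homogeneous in $\nu$, and it is subadditive by the joint convexity of KL. A unit mass at $(q,\gamma)$ has $\mathcal I\le nq\gamma^2$. With $b_j(q):=\binom njq^j(1-q)^{n-j}$, we also have
\begin{align}\label{eq:chi}
\mathcal I(\nu)\le\sum_{j=1}^n\frac{\iint b_j(q)b_j(q')\big((1+\gamma\gamma')^j-1\big)\,\mathrm d\nu\,\mathrm d\nu}{\int b_j(q)\,\mathrm d\nu}.
\end{align}
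To see this, condition on the covariates, which have the same law under both measures. If $j$ of them differ from $x_0$, the posterior of the type is proportional to $b_j(q)\nu$. The likelihood ratio of the labels then has second moment $\ev(1+\gamma\gamma')^j$, for two independent posterior draws. Now use $\mathrm{KL}\le\chi^2$.

\begin{definition}[Concealable Pair]
A pair $(t,v)$ is \emph{concealable} if some $\nu$ with $|\nu|\le2N$ and $\mathcal I(\nu)\le60d$ gives mass at least $t$ to the types with gap at least $v$.
\end{definition}

The main construction uses $n$ layers of nearly uninformative sources. Layer $j$ masks the datasets that have exactly $j$ observations outside $x_0$. The noise condition forces each layer to carry some signal, and~\eqref{eq:halving} ensures that this signal is masked as well.

\begin{lemma}[Layered Masking]\label{lm:layers}
Let $\beta>0$, $W\ge1$, $t\in[1,N]$, and $0<k\le n$. If $k^j\le(t_*/t)W^{\theta(j)}$ for all $j\in[n]$, then $(t,k/(2n))$ is concealable.
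\end{lemma}
\begin{proof}
Let $-s_p$ be the right derivative of $\theta$ at $p\in[n]$. The line $L_p(y):=\theta(p)-s_p(y-p)$ lies below $\theta$ on $[1,\infty)$. Put
\[
\mu_p:=W^{-2s_p}\le1,\qquad N_p:=dn^{2\eta}W^{2L_p(0)},\qquad\text{so that}\quad N_p\mu_p^y=dn^{2\eta}W^{2L_p(y)}.
\]
Lemma~\ref{lm:theta}(a) gives $L_p(0)=L_p(1)+s_p\le1+1/(2\eta)$. Hence $N_p\le N$ by~\eqref{eq:identities}.

Let $\nu$ give mass $t$ to the type $(k/(2n),1)$. For each $p\in[n]$, let it give mass $2^{-p}N_p$ to the type with $q=\mu_p/(2n)$ and $\gamma=q^\eta$. Then $|\nu|\le2N$.

Put $a_j:=\binom nj(2n)^{-j}\le2^{-j}/j!$. We always have $b_j(q)\le a_j(2nq)^j$, and $b_j(q)\ge a_j(2nq)^j/2$ when $q\le1/(2n)$. Layer $j$ alone gives
\[
\int b_j\,\mathrm d\nu\ge2^{-j-1}a_j\,dn^{2\eta}W^{2\theta(j)}.
\]
The hypothesis on $k$ and~\eqref{eq:halving} give
\[
\int\gamma b_j\,\mathrm d\nu\le a_j\Big(tk^j+n^{-\eta}\sum_p2^{-p}N_p\mu_p^{j+\eta}\Big)
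\le a_jdn^\eta\big(W^{\theta(j)}+W^{2\theta(j+\eta)}\big)\le2a_jdn^\eta W^{\theta(j)}.
\]
Since $(1+\gamma\gamma')^j-1\le2^j\gamma\gamma'$, the $j$-th term of~\eqref{eq:chi} is at most $8\cdot4^ja_jd\le8d\,2^j/j!$. The sum is at most $8(e^2-1)d\le60d$.
\end{proof}

\begin{lemma}[Concealing the Rate]\label{lm:conceal}
The pair $(t,\psi(t)/2)$ is concealable for every real $t\in[1,N]$.
\end{lemma}
\begin{proof}
If $t\le d$, put mass $t$ on $\tau(\psi(t))$. Then $\mathcal I\le tn\psi(t)^{2-\beta}\le d$. If $t>t_*$ and $W>1$, apply Lemma~\ref{lm:layers} with $k=n\psi(t)$.

In the remaining cases, let $N':=\min\{N,t^2/d\}\ge t$ and $v:=(d/(N'n))^{1/(2-\beta)}$. Write $\tau(v)=(q,\gamma_0)$ and set
\[
\gamma_1:=\frac{N'}t\gamma_0=\frac dt\Big(\frac{N'}{dn^{1-\beta}}\Big)^{\frac1{2-\beta}}.
\]
We check that $\gamma_1\le1$. If $t\le t_*$, then $N'\le t^2/d$ gives $\gamma_1^{2-\beta}\le(t/d)^\beta n^{\beta-1}\le1$. If $t>t_*$ and $W\le1$, then $N\le dn^{2\eta}$ by~\eqref{eq:identities}, so $N'=N$ and $\gamma_1\le t_*/t<1$.

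Let $\nu$ give mass $N'$ to $(q,\gamma_0)$ and mass $t$ to $(q,\gamma_1)$. The second type has gap $N'v/(2t)=\psi(t)/2$. Moreover, $nq\gamma_0^2=d/(2N')$ and $nq\gamma_1^2=N'd/(2t^2)\le1/2$. Since both types share $q$, the bound~\eqref{eq:chi} becomes
\[
\mathcal I(\nu)\le\frac1{|\nu|}\iint\big((1+q\gamma\gamma')^n-1\big)\,\mathrm d\nu\,\mathrm d\nu
\le\frac{2nq}{N'}\Big(\int\gamma\,\mathrm d\nu\Big)^2=8N'nq\gamma_0^2=4d.\qedhere
\]
\end{proof}

\subsection{Minimax lower bounds}
\begin{proposition}[Hard Instances]\label{prop:hard}
There are absolute constants $K\ge1$ and $c_0\in(0,1/4]$ with the following property. Let $J\ge1$, and let $\mathcal T$ be a set of at most $J$ positive integers such that $(KJt,v_t)$ is concealable for each $t\in\mathcal T$. Let the target have type $\tau(v)$, where $0<v\le c_0\min\{1,(d/n_0)^{1/(2-\beta)}\}$. Then, for every learner $\widetilde h$, there are $\omega$ and source types such that
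\begin{enumerate}
\item[(i)] for each $t\in\mathcal T$, at least $t$ sources have gap at least $v_t/2$;
\item[(ii)] every source has gap at least $c_0\psi(N)/4$;
\item[(iii)] $\eps_0(\widetilde h)\ge v/20$ with probability at least $1/3$.
\end{enumerate}
\end{proposition}
\begin{proof}
Let $\nu_t$ witness concealability. The measure $\frac{40}{KJN}\sum_{t\in\mathcal T}\nu_t$ has mass at most $80/K\le1$. Complete it to a probability measure $\nu$ using the type $(0,0)$. Subadditivity gives $N\mathcal I(\nu)\le2400d/K$.

Draw $\omega$ uniformly and, independently, draw $N$ independent types from $\nu$. Let source $i$ be the equal mixture of its drawn type and $\tau(c_0\psi(N))$. Then (ii) always holds. The number of drawn types with gap at least $v_t$ is binomial with mean at least $40t$. By Chernoff's bound, (i) fails with probability at most $\sum_{t\ge1}e^{-5t}<0.01$.

A source dataset can be simulated from $n$ observations of each of its two components. Data processing and comparison with fair labels bound the mutual information by
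\[
I(\omega;\text{data})\le N\mathcal I(\nu)+Nn\,(c_0\psi(N))^{2-\beta}+n_0v^{2-\beta}\le\Big(\frac{2400}K+2c_0\Big)d.
\]
Here we used $\psi(N)\le\pool(N)$. Choose $K$ and $c_0$ so that the right-hand side is at most $d/400\le(d-1)/200$.

The coordinates of $\omega$ are independent, so $\sum_aI(\omega_a;\text{data})\le I(\omega;\text{data})$. By Pinsker's inequality, $\widetilde h(x_a)\ne\omega_a$ with probability at least $1/2-\sqrt{I(\omega_a;\text{data})/2}$. By Jensen's inequality, the fraction $f$ of wrong coordinates has mean at least $0.45$. Hence $f\ge0.1$ with probability at least $0.38$, and this event occurs together with (i) with probability at least $0.37$. Since $\eps_0(\widetilde h)\ge fv/2$, some fixed $\omega$ and types satisfy (i)--(iii).
\end{proof}

\begin{theorem}[Matching Lower Bound]\label{thm:lower}
Let $d\ge2$ and $\beta\in[0,1)$. For all $N,n,n_0,\rho$ and every learner $\widetilde h$, there is an instance in $\calM(\rho)$ on which
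\[
\Pr\Big\{\eps_0(\widetilde h)\ge\frac{c\,R(\rho)}{\log(eN)}\Big\}\ge\frac13.
\]
\end{theorem}
\begin{proof}
Let $J:=1+\lceil\log_2N\rceil$, and let $\mathcal T$ consist of the numbers $t'\in\{1,2,4,\ldots\}$ with $KJt'\le N$. By Lemma~\ref{lm:conceal}, Proposition~\ref{prop:hard} applies with $v_{t'}=\psi(KJt')/2$ and $v=c\,R(\rho)/J$ for small $c$.

If $t\le N/(2KJ)$, some $t'\in\mathcal T$ satisfies $t\le t'<2t$. By (i) and Lemma~\ref{lm:theta}(d), the $t$-th largest source gap is at least $\psi(KJt')/4\ge\psi(t)/(8KJ)$. If $t>N/(2KJ)$, then (ii) and the same lemma bound this gap below by $c_0\psi(t)/(8KJ)$.

Order the sources by decreasing gap. For $c\le c_0/(8K)$, we have $v\le(c\,\psi(t)/J)^{1/\rho_t}$ for every $t$, because $\rho_t\ge1$. By~\eqref{eq:gapcondition}, the instance belongs to $\calM(\rho)$. Property (iii) completes the proof.
\end{proof}

Theorems~\ref{thm:upper} and~\ref{thm:lower} answer both questions of Section II. Their logarithmic factors become significant when $N$ is exponentially large in $n$. For still larger $N$, the layered construction gives a bound with no logarithmic loss.

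\begin{corollary}[No Free Lunch at Every Sample Size]\label{cor:nfl}
Let $d\ge2$ and $\beta\in(0,1)$, and let $n,t\ge1$ be integers. Suppose that
\[
\log(N/d)\ge C(1-\beta)^{-n}\big(n\log(2n)+\log t\big).
\]
Let $\rho_1=\cdots=\rho_t=1$, with all other exponents infinite. Then every learner has an instance in $\calM(\rho)$ on which, with probability at least $1/3$, its target excess risk is at least $c\min\{1,(d/n_0)^{1/(2-\beta)}\}$.
\end{corollary}
\begin{proof}
For large $C$, the hypothesis and~\eqref{eq:identities} give $N\ge Kt$ and $W^{(1-\beta)^n}\ge Ktn^n$. By Lemma~\ref{lm:theta}(b), Lemma~\ref{lm:layers} applies with $k=n$ and with $Kt$ in place of $t$. Thus $(Kt,1/2)$ is concealable. Apply Proposition~\ref{prop:hard} with $J=1$, $\mathcal T=\{t\}$, and the largest permitted $v$. At least $t$ sources have gap at least $1/4$, so~\eqref{eq:gapcondition} holds.
\end{proof}
In this corollary the sources do not improve on the target-only rate, although the oracle rate tends to zero as $t$ grows.

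\section{Examples}
Let $n_0=0$. Suppose that $t$ sources have exponent $1$ and the others have exponent $\infty$, so that $R(\rho)=\psi(t)$.

First take $t=\sqrt{Nd}$ with $d<t\le t_*$. The ratio of $\psi(t)$ to the oracle rate is $(N/d)^{(1-\beta)/(4-2\beta)}$. The cost of adaptation is therefore polynomial as soon as $N/d$ is any small positive power of $n$.

Next fix $d$ and take $\beta=1/2$, so that $\eta=1$ and $\theta(j)=2^{1-j}$. Let $N=n^8$ and $t=n^a$. As $n\to\infty$, the optimal adaptive rate is $n^{-E(a)}$ up to logarithms, where
\[
E(a)=\frac{2+a}3\quad(0\le a\le1),\qquad E(a)=1+\max_{j\ge1}\frac{a-1-2^{2-j}}j\quad(1<a\le8).
\]
The table lists exact exponents, with larger values meaning faster rates.
\begin{center}
\begin{tabular}{lcccccc}
\toprule
$a$ & $1/2$ & $2$ & $5/2$ & $7/2$ & $5$ & $8$\\
\midrule
Pooling rate $\min\{1,\pool\}$ & $0$ & $0$ & $1/2$ & $3/2$ & $3$ & $6$\\
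Optimal adaptive rate & $5/6$ & $19/16$ & $4/3$ & $7/4$ & $3$ & $6$\\
Oracle rate & $1$ & $2$ & $7/3$ & $3$ & $4$ & $6$\\
Maximizing $j$ & -- & $4$ & $3$ & $2$ & $1$ & $1$\\
\bottomrule
\end{tabular}
\end{center}
The maximizing $j$ tends to infinity as $a$ decreases to $1$. Hence $E$ has infinitely many linear pieces, and the pooling rate is optimal only on the last one, $a\ge4$.

\section{Conclusion}
We determined the minimax rate of multitask learning with unranked sources and attained it with a single learner expressible through mixtures of local ambiguity sets. Up to logarithms, $t$ informative sources with $d<t\le t_*$ are worth $d(t/d)^\beta$ ranked ones, unless pooling does better. Beyond $t_*$, the rate is governed by the masking function $\theta$. We have not optimized the logarithmic factors or treated unequal source sizes, and the optimization over $\calH$ in~\eqref{eq:learner} need not be computationally efficient.

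\section*{Appendix: Proofs of Lemmas~\ref{lm:theta} and~\ref{lm:binomial}}
\begin{proof}[Proof of Lemma~\ref{lm:theta}]
Note that $(1-\beta)^{-1}=1+1/\eta$. Consider the convex nonincreasing function
\[
u_0(y):=\sup_{p\in\{1,2,\ldots\}}(1-\beta)^{p-1}\Big(1-\frac{y-p}{2\eta}\Big)_+.
\]
Bernoulli's inequality $(1+1/\eta)^i\ge1+i/\eta$ holds for every integer $i$. It gives $u_0(1)=1$ and, for integers $j\ge1$,
\[
2u_0(j+\eta)=\sup_p\,(1-\beta)^{p-1}\Big(1+\frac{p-j}\eta\Big)_+\le(1-\beta)^{j-1}\le u_0(j).
\]
Hence $\theta\ge u_0$.

(a) We have $\theta(1)=1$ and $\theta(y)\ge1-(y-1)/(2\eta)$. So the right derivative at $1$ is at least $-1/(2\eta)$. Convexity and monotonicity give the claim at every point.

(b) The first inequality follows from~\eqref{eq:halving} and monotonicity, and the second from $\theta\ge u_0$. Now let $\beta\ge1/2$, so that $\eta\le1$, and let $-s$ be the right derivative of $\theta$ at $j+1$. Convexity and~\eqref{eq:halving} give $s\eta\ge\theta(j+1)/2$. Therefore
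\[
\frac{\theta(j)}2\ge\theta(j+\eta)\ge\theta(j+1)+s(1-\eta)\ge\frac{1+\eta}{2\eta}\,\theta(j+1).
\]
That is, $\theta(j+1)\le(1-\beta)\theta(j)$, which proves equality.

(c) The case $j=1$ follows from (a). For $j\ge2$, let $-s$ be the right derivative of $u$ at $j$, so that $s\eta\ge u(j)/2$. Let $\widetilde u$ equal $u$ on $[1,j]$, and set $\widetilde u(y):=(u(j)-s(y-j))_+$ for $y>j$. This function is convex, nonincreasing, and at most $u$. It therefore satisfies~\eqref{eq:halving} at $1,\ldots,j$. For an integer $p>j$, we have $\widetilde u(p+\eta)=(\widetilde u(p)-s\eta)_+\le\widetilde u(p)/2$. Hence $\widetilde u\le\theta$, and $u(j)\le\theta(j)$.

(d) On each range in~\eqref{eq:psi}, $\psi$ is a minimum of constant multiples of $t^{-a}$ with $a\in[0,1]$. Adjacent formulas agree at $t=d$, where they equal $n^{-1/(2-\beta)}$, and at $t=t_*$, where they equal $\min\{1,W\}/n$. This proves both monotonicity claims and $\psi\le1$. The lower bound is immediate on the first two ranges and whenever $\psi=\pool$. In the remaining case $W>1$, so $n\psi(t)\ge t_*/t\ge1/N$.
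\end{proof}

\begin{proof}[Proof of Lemma~\ref{lm:binomial}]
We use $\log\ev e^{am}\le\lambda(e^a-1)$ for real $a$, and $1-e^{-\gamma}\ge\gamma/2$.

(a) If $\lambda\ge1$, then $\log\ev e^V\le(e-1)\lambda$. If $\lambda<1$, then
\[
\ev e^V-1\le\sum_{j>r}\frac{(e\lambda)^j}{j!}\le e^e\lambda^{r+1}\le16\lambda^{r+1}.
\]
If $\lambda\le r/4$, then $\ev e^V\le1+e^{-r}\ev e^m\le1+e^{-r/2}$.

(b) If $\lambda\ge4r$, then $V\ge m-r$ gives $-\log\ev e^{-\gamma V}\ge\gamma\lambda/2-\gamma r\ge\gamma\lambda/4$. This implies both claims in that case. Otherwise $r\ge1$ and $\bar\lambda\ge\lambda/(4r)$. Comparison with a binomial of mean $\bar\lambda$ gives
\[
\Pr\{m>r\}\ge\binom n{r+1}\Big(\frac{\bar\lambda}n\Big)^{r+1}\Big(1-\frac1n\Big)^{n-1}\ge\frac1e\Big(\frac{\bar\lambda}{r+1}\Big)^{r+1}.
\]
The claim follows from $-\log\ev e^{-\gamma V}\ge(1-e^{-\gamma})\Pr\{m>r\}$ and $8e<22$.
\end{proof}

\end{document}
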